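# Conservative Fine-Tuning of Diffusion Models without a Penalty: Fast Regret and the Price of Efficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline fine-tuning of a diffusion model is usually made conservative by subtracting an uncertainty penalty from a learned reward. Uehara et al. (2024) proved that this method has regret of order $n^{-1/2}$ against every covered generator. Later work obtained order $n^{-1}$ against the optimal generator, under a pointwise notion of coverage. Both guarantees require sampling the penalized model, which is NP-hard already for linear rewards. We introduce TRESS, a method that samples only unpenalized models. Its regret against every generator $\pi$ is at most $\min\{W_\pi,W_\pi^2/\alpha\}$ plus a vanishing optimization error, where $\alpha$ is the KL weight and $W_\pi$ is the $L^2(\pi)$ diameter of a confidence set. For linear rewards, it needs only polynomially many runs of an exact pre-trained model. We also determine what a sampling budget costs. With $d$ features, trace coverage $C$ and $N\ge n^4$ runs, the minimax regret for small $\alpha$ and large $n$ is $\frac{C}{\alpha n}\big(1+\frac{d}{\log^2N}\big)$, up to universal constants.

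## 1 Introduction

In many design problems we have a generative model of valid designs and a fixed set of $n$ noisy reward measurements. Fine-tuning toward a fitted reward can produce designs better than any that were measured. It can also exploit errors of the fit. The BRAID method of Uehara et al. (2024) guards against this by fine-tuning toward $\hat r-\hat g$, where $\hat g(x)$ bounds the error of the fitted reward $\hat r$ at $x$. Their regret theorem compares the result with every generator that the data cover.

This guarantee can be improved in three respects. It is linear in the estimation error, although the KL-regularized objective is strongly concave. It pays for the worst plausible reward at each design separately, although one reward must explain all designs. It also assumes that the penalized model can be sampled. Zhao et al. (2026) resolved the first issue for the optimal comparator, but their bound retains the other two.

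We address all three with **TRESS** (Tilts REweighted by Self-generated Samples). The method moves a reward model within the convex hull of a confidence set, using one generated design per update. Theorem 1 bounds its regret. Part (a) of that theorem holds for every confidence set and implies the regret theorem of Uehara et al. with the same constant. Theorem 2 then identifies the best regret achievable with a given number of runs of the pre-trained model. It shows that every efficient method loses nearly a factor $d$ relative to the statistical optimum, and that closing this gap takes $e^{\Theta(\sqrt d)}$ runs.

The table compares the results for $d$-dimensional linear rewards. The coverage coefficients $\bar C_\pi\le C^{\rm tr}_\pi\le d\bar C_\pi$ are defined in Section 3.1. Only the last row keeps logarithmic factors.

| Result | Comparator | Regret | Sampling |
|---|---|---|---|
| Uehara et al. (2024) | every $\pi$ | $\sqrt{\bar C_\pi d^3/n}$ | penalized model |
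| Zhao et al. (2026) | optimal $\pi^*$ | $C^{\rm tr}_{\pi^*}d/(\alpha n)$ | penalized model |
| Corollary 2 | every $\pi$ | $\min\{\sqrt{\bar C_\pi d/n},\ \bar C_\pi d/(\alpha n)\}$ | polynomially many runs |
| Theorem 2 (minimax) | optimal $\pi^*$ | $C^{\rm tr}_{\pi^*}(1+d/\log^2N)/(\alpha n)$ | $N$ runs |

## 2 Related Works

**Fast rates with pointwise penalties.** The closest statistical result is that of Zhao et al. (2026). For a finite reward class $\mathcal F$, their regret against $\pi^*$ is $\tilde O(D^2_{\pi^*}\log|\mathcal F|/(\alpha n))$, where

$$D_\pi^2=\mathbb E_{x\sim\pi}\sup_{f,f'\in\mathcal F}\frac{(f-f')(x)^2}{\mathbb E_{p_{\rm off}}(f-f')^2}.$$

Their lower bound involves the density ratio instead. Our bound moves the supremum outside the expectation, so it is controlled by either coefficient. Ji et al. (2026) settle the tabular bandit case, and Liu (2026) treats tabular Markov decision processes. Both use pointwise penalties.

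**Pessimism over a confidence set.** Another standard approach maximizes the worst value over a confidence set (Xie et al., 2021; Xiong et al., 2024; Cen et al., 2024). The bounds in these works have order $n^{-1/2}$. Our update resembles this approach at designs whose uncertainty is much larger than $\alpha$. It turns pessimism off elsewhere, which gives the faster rate.

**Computation with a pre-trained model.** Moitra et al. (2026) show that linear tilts of a diffusion model can be sampled efficiently, whereas concave quadratic tilts are hard; see also Bruna and Han (2024). Proposition 1 adapts this kind of reduction to BRAID. Our query model is the strong sampling oracle of Foster et al. (2025). They prove a lower bound for online exploration by hiding one response, and we borrow that device. In our construction the offline data must cover the hidden design, so we add decoys that conceal it from linear tilts. The upper bound in Theorem 2 combines TRESS with two known tools: truncated rejection sampling (Block and Polyanskiy, 2023; Huang et al., 2025) and the Gaussian variance correction of Ceperley and Dewing (1999).

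## 3 Preliminaries

We first fix the problem and recall the guarantee to be improved. We then explain which fine-tuned models can be sampled.

### 3.1 Offline Design with a Pre-Trained Model

The pre-trained model has law $p_{\rm pre}$, with support $\mathcal X_{\rm pre}\subseteq\mathcal X$. We observe $n\ge4$ independent pairs $(x^{(j)},y^{(j)})$, where $x^{(j)}\sim p_{\rm off}$ and $y^{(j)}=r(x^{(j)})+\epsilon_j$. Given the design, the noise is centered and 1-sub-Gaussian. A generator $p$ has soft value

$$J_\alpha(p)=\mathbb E_p[r]-\alpha\,\mathrm{KL}(p\|p_{\rm pre}),$$

which is concave in $p$. We consider only comparators with finite KL divergence, since the others have value $-\infty$.

For bounded $f$, the *tilt* $\pi_f\propto e^{f/\alpha}p_{\rm pre}$ is the result of exact KL-regularized fine-tuning toward $f$ (Uehara et al., 2024, Theorem 1). Substituting its density gives

$$J_\alpha(\pi)-J_\alpha(\pi_f)=\mathbb E_\pi[r-f]-\mathbb E_{\pi_f}[r-f]-\alpha\,\mathrm{KL}(\pi\|\pi_f).\tag{1}$$

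In particular, $\pi^*:=\pi_r$ is optimal and $J_\alpha(\pi^*)-J_\alpha(p)=\alpha\,\mathrm{KL}(p\|\pi^*)$.

Let $C_\pi=\|d\pi/dp_{\rm off}\|_\infty$, which is infinite unless $\pi\ll p_{\rm off}$. If $|\hat r-r|\le\hat g$ on $\mathcal X_{\rm pre}$, Theorem 2 of Uehara et al. states that

$$J_\alpha(\pi)-J_\alpha(\pi_{\hat r-\hat g})\le2\sqrt{C_\pi}\;\mathbb E_{p_{\rm off}}[\hat g^2]^{1/2}\qquad\text{for all }\pi.\tag{2}$$

For a reward class $\mathcal F$ we use the smaller coefficient

$$\bar C_\pi=\sup_{f,f'\in\mathcal F}\frac{\mathbb E_\pi(f-f')^2}{\mathbb E_{p_{\rm off}}(f-f')^2}\le\min\{C_\pi,D_\pi^2\},$$

with $0/0=0$. For rewards linear in a feature map $\phi$, write $\Sigma_\pi=\mathbb E_\pi[\phi\otimes\phi]$ and $\Sigma_{\rm off}=\Sigma_{p_{\rm off}}$. Then $\bar C_\pi$ is the least $c$ with $\Sigma_\pi\preceq c\,\Sigma_{\rm off}$. In finite dimension we also write $C^{\rm tr}_\pi=\operatorname{tr}(\Sigma_{\rm off}^{-1}\Sigma_\pi)$.

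### 3.2 Challenge: Sampling a Penalized Model

For the linear kernel with unit ridge, the penalty of BRAID is proportional to $\hat g(x)=(x^\top\Lambda^{-1}x)^{1/2}$, where $\Lambda=I+\sum_jx^{(j)}x^{(j)\top}$. This penalty can encode a hard combinatorial problem, even when the pre-trained model is a product distribution.

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation $1/4$ of $\pi_{\hat r-\hat g}$ for every offline dataset. This holds even if $p_{\rm pre}$ is uniform on $\{\pm d^{-1/2}\}^d$, $n=d$, $\hat r=0$ and $\alpha=1/(14d^2)$.*

### 3.3 Diffusion Models

Linear tilts are much easier. Suppose the noising process is a Gaussian Markov chain with $x_t\mid x_0\sim\mathcal N(\kappa_tx_0,\sigma_t^2I)$ and $\kappa_t>0$. Suppose also that the pre-trained policies are its exact reverse kernels. By Bayes' rule, running them from a chosen point $x_t$ returns a design with law proportional to

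$$\exp\Big(\frac{\kappa_t}{\sigma_t^2}\langle x_t,x\rangle-\frac{\kappa_t^2}{2\sigma_t^2}\|x\|^2\Big)\,p_{\rm pre}(dx).$$

If all designs have the same norm, as one-hot sequences do, the quadratic term is constant. One run from a suitable $x_T$ then samples any linear tilt exactly. Conversely, any reverse step can be simulated by sampling a linear tilt and then a Gaussian bridge.

For general designs in the unit ball, we absorb the quadratic term at $t=T$ into $p_{\rm pre}$. This changes any regret by at most $\alpha\kappa_T^2/(2\sigma_T^2)$, which vanishes with the terminal signal-to-noise ratio.

## 4 Conservatism through Confidence Sets

The preceding discussion suggests keeping the fine-tuning reward inside the model class. We therefore describe uncertainty by a set of rewards.

### 4.1 Measuring Uncertainty

A *confidence set* is a uniformly bounded set $V$ of measurable functions on $\mathcal X_{\rm pre}$, computed from the offline data and intended to contain $r$. Its *width* under $\pi$ is

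$$W_\pi=\sup_{f,f'\in V}\big(\mathbb E_\pi(f-f')^2\big)^{1/2}.$$

### 4.2 Examples of Confidence Sets

**Example 1 (Bands).** The assumption behind (2) says that $r\in V=\{f:|f-\hat r|\le\hat g\}$. Here $W_\pi=2\,\mathbb E_\pi[\hat g^2]^{1/2}$, which is at most the right side of (2).

**Example 2 (Finite classes).** Let $\mathcal F$ be a finite class of $[0,1]$-valued functions that contains $r$, and let $\hat r$ be a least-squares fit. Take

$$V=\Big\{f\in\mathcal F:\sum_j(f-\hat r)(x^{(j)})^2\le8\log(|\mathcal F|/\delta)\Big\}.$$

**Example 3 (Kernels).** Let $r=\langle\theta^*,\phi\rangle$ in a separable Hilbert space, with $\|\phi\|\le1$ and $\|\theta^*\|\le B$. Put $\lambda=9\log(n/\delta)$ and $\Lambda=\lambda I+\sum_j\phi(x^{(j)})\otimes\phi(x^{(j)})$. Let $\hat r=\langle\hat\theta,\phi\rangle$ be the ridge estimate, and set

$$\hat d=\operatorname{tr}(I-\lambda\Lambda^{-1}),\qquad\beta=B\sqrt\lambda+\sqrt{2\hat d+3\log(1/\delta)},\qquad\varphi=\beta\Lambda^{-1/2}\phi.$$

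Take

$$V=\{\hat r+\langle a,\varphi\rangle:\|a\|\le1\}.\tag{3}$$

We call any set of the form (3) an *ellipsoid*. It has $W_\pi^2=4\|\mathbb E_\pi[\varphi\otimes\varphi]\|_{\rm op}$. For the smallest band containing it, the operator norm is replaced by the trace.

## 5 Conservative Fine-Tuning with Unpenalized Tilts

At round $k$, TRESS holds a reward $f_k$ and an estimate $M_k\ge0$ of its squared error. It scores a candidate reward $h$ at a design $x$ by

$$\Delta_k(h,x)=\frac{z_k^2}{2\alpha}\big((h-f_k)^2-M_k\big)-(1-z_k)(h-f_k),\qquad z_k=\frac{\alpha^2}{\alpha^2+M_k},\tag{4}$$

where every function is evaluated at $x$. Where $M_k\gg\alpha^2$, the second term favors candidates with low reward. Where $M_k\ll\alpha^2$, the first term favors candidates that disagree with $f_k$. This keeps $M_k$ from understating the error.

Fix $R>0$ with $\|f-f'\|_\infty\le R$ for all $f,f'\in V$, and put $\Gamma=R+R^2/(2\alpha)$. Let $H=\log|V|$ if $V$ is finite, and $H=1$ if $V$ is an ellipsoid.

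**Algorithm 1 (TRESS).** *Require:* $V$, $\alpha$ and a number of rounds $K$. Set $\eta=\sqrt{2H/K}/\Gamma$.

1. If $V$ is finite, let $\mu_1$ be uniform on $V$. If it is an ellipsoid, let $(a_1,S_1)=(0,0)$.
2. For $k=1,\dots,K$:
   - In the finite case, let $f_k(x)$ and $M_k(x)$ be the mean and variance of $h(x)$ under $h\sim\mu_k$. In the ellipsoid case, let $f_k=\hat r+\langle a_k,\varphi\rangle$ and $M_k=\langle\varphi,S_k\varphi\rangle$.
   - Draw one design $X_k\sim\pi_{f_k}$.
   - In the finite case, set $\mu_{k+1}(h)\propto\mu_k(h)e^{\eta\Delta_k(h,X_k)}$.
   - In the ellipsoid case, evaluate at $X_k$ the pair
   $$\gamma_k=\Big(-\big(1-z_k+z_k^2\langle a_k,\varphi\rangle/\alpha\big)\varphi,\ \ \tfrac{z_k^2}{2\alpha}\,\varphi\otimes\varphi\Big).$$
   Let $(a_{k+1},S_{k+1})$ be the projection of $(a_k,S_k)+\eta\gamma_k$ onto $\Omega=\{(a,S):\|a\|\le1,\ S\succeq0,\ \operatorname{tr}S\le1\}$, using the Hilbert–Schmidt norm for $S$.
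3. *Output:* $\hat p=\frac1K\sum_k\pi_{f_k}$.

The designs $X_k$ are never labeled. In the ellipsoid case the iterates lie in the span of the sampled features, so each update needs only kernel evaluations and one eigendecomposition.

**Theorem 1.** *Let $\Phi(W)=\min\{W,W^2/\alpha\}$.*

*(a) For every confidence set $V$ there is a generator $\hat p$, depending only on $V$, $\alpha$ and $p_{\rm pre}$, such that whenever $r\in V$,*

$$J_\alpha(\pi)-J_\alpha(\hat p)\le\Phi(W_\pi)\qquad\text{for all }\pi.$$

*(b) Suppose $V$ is finite or an ellipsoid, and $r\in V$. With probability at least $1-\delta$ over the draws of Algorithm 1, simultaneously for all $\pi$,*

$$J_\alpha(\pi)-J_\alpha(\hat p)\le\frac1K\sum_{k=1}^K\big(J_\alpha(\pi)-J_\alpha(\pi_{f_k})\big)\le\Phi(W_\pi)+\varepsilon_K,$$

*where $\varepsilon_K=2\Gamma\sqrt{(H+\log(1/\delta))/K}$.*

Let $b$ denote the right side of (2). By Example 1, part (a) replaces $b$ with $\min\{b,b^2/\alpha\}$ under the same assumption. Smaller confidence sets improve the bound further. The number of rounds in part (b) does not depend on $d\pi/dp_{\rm pre}$, which can be exponential in $1/\alpha$ even for $\pi=\pi^*$.

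**Remark (Prompts).** Part (b) also holds for conditional models. Normalize tilts separately for each prompt, and regard a generator as the joint law of a prompt and a design. Identity (1) and the proof are unchanged, and each round uses one unlabeled prompt. Corollary 1 below therefore also applies in the contextual setting of Zhao et al. (2026).

### 5.1 Sketch of the Proof of Theorem 1

The main step reduces the regret against all comparators to one expectation under the current model.

**Lemma 1.** *Let $f_k$ and $M_k\ge0$ be bounded. If $\mathbb E_\pi(r-f_k)^2\le W^2$ and $\mathbb E_\pi M_k\le W^2/2$, then*

$$J_\alpha(\pi)-J_\alpha(\pi_{f_k})\le\Phi(W)+\mathbb E_{x\sim\pi_{f_k}}\Delta_k(r,x).$$

The last term does not involve $\pi$, and $\Delta_k(r,X_k)$ is an unbiased estimate of it. The two updates are exponential weights (Freund and Schapire, 1997) and projected gradient ascent (Zinkevich, 2003). They keep $\sum_k\Delta_k(h,X_k)$ below $\Gamma\sqrt{2HK}$ for every $h\in V$, including the unknown $r$. This proves (b), and (a) follows by compactness. Details are in Appendices A.2 and A.3.

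## 6 Regret Guarantee

We now turn widths into rates, and then show how far these rates can be improved.

### 6.1 Rates against Every Generator

**Corollary 1 (Finite classes).** *In Example 2, with probability at least $1-3\delta$, for all $\pi$,*

$$J_\alpha(\pi)-J_\alpha(\hat p)\le\min\left\{\sqrt{\frac{68\,\bar C_\pi\log(|\mathcal F|/\delta)}{n}},\ \frac{68\,\bar C_\pi\log(|\mathcal F|/\delta)}{\alpha n}\right\}+\varepsilon_K.$$

The gain over $D_\pi^2$ can be of order $|\mathcal F|$. For instance, let $\pi=p_{\rm off}$ be uniform on $m$ points, and let $\mathcal F$ consist of zero and the $m$ point indicators. Then $\bar C_\pi=1$ and $D_\pi^2=m$.

For kernels we use the effective dimension of Uehara et al., $\bar d=\min\{j:j\ge n\sum_{i\ge j}\lambda_i(\Sigma_{\rm off})\}$, with eigenvalues in decreasing order.

**Corollary 2 (Kernels).** *In Example 3, put $d_*=\bar d+(1+B^2)\log(n/\delta)$. With probability at least $1-4\delta$, for all $\pi$,*

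$$J_\alpha(\pi)-J_\alpha(\hat p)\le O\left(\min\left\{\sqrt{\frac{\bar C_\pi d_*}{n}},\ \frac{\bar C_\pi d_*}{\alpha n}\right\}\right)+\varepsilon_K.$$

*Moreover, $K=\operatorname{poly}(n,B,1/\alpha,1/\varepsilon,\log(1/\delta))$ rounds give $\varepsilon_K\le\varepsilon$.*

When $\phi$ is linear, Section 3.3 implements each round by one run of the pre-trained model. The fine-tuned generator is then the pre-trained model started from one of $K$ stored points, and the whole procedure takes polynomial time.

### 6.2 The Optimal Regret for a Given Sampling Budget

Let $\mathcal X$ be the unit sphere of $\mathbb R^{2d}$, and let $\phi(x)$ be the first $d$ coordinates of $x$. Let $r=\langle\theta^*,\phi\rangle$, with standard Gaussian noise. Denote by $\mathcal I(C)$ the set of instances $(p_{\rm pre},p_{\rm off},\theta^*)$ with

$$|r|\le1\text{ on }\mathcal X_{\rm pre},\qquad\Sigma_{\rm off}\succeq\frac{40\log n}{n}I,\qquad C^{\rm tr}_{\pi^*}\le C.$$

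An *$N$-query method* sees the offline data and adaptively chooses at most $N$ vectors $v\in\mathbb R^{2d}$. For each, it receives an independent draw from the law proportional to $e^{\langle v,x\rangle}p_{\rm pre}(dx)$. It then outputs a design, whose law given the data we call $\hat p$. Its other computation is unrestricted. By Section 3.3, this covers any method that makes $N$ runs, or partial runs, of the pre-trained sampler.

**Theorem 2.** *There is a universal constant $c_1$ with the following property. Suppose $C\ge2$, $N\ge n^4$,*

$$n\ge\frac{c_1C(d+\log n)}{\alpha^2},\qquad\text{and}\qquad c_1\alpha\sqrt{\log n}\,\min\{\log N,\sqrt d\}\le1.$$

*Then, up to universal constant factors,*

$$\inf_{N\text{-query methods}}\ \sup_{\mathcal I(C)}\ \mathbb E\big[J_\alpha(\pi^*)-J_\alpha(\hat p)\big]\ \asymp\ \frac{C}{\alpha n}\Big(1+\frac{d}{\log^2N}\Big).$$

With unlimited sampling, the optimal regret is $C/(\alpha n)$. In the stated range it is attained if and only if $\log N\gtrsim\sqrt d$. The hard instances have $\bar C_{\pi^*}\le C$ and $\|\theta^*\|^2\le d$. Hence no method with polynomially many queries improves the worst-case fast rate of Corollary 2 by more than logarithmic factors. The lower bound uses no complexity assumption.

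The factor $\log^2N$ has the same source in both directions. Rejection sampling from $\pi_{f_k}$ repairs reward errors up to about $\alpha\log N$. By Chebyshev's inequality, larger errors have $\pi^*$-mass at most about $W_{\pi^*}^2/(\alpha\log N)^2$. The lower bound places that much mass on a design that no query finds. The proofs are in Appendices A.5 and A.6.

## 7 Summary

Conservative fine-tuning can be carried out with unpenalized tilts, at a regret quadratic in the width of the confidence set. For linear rewards this gives a polynomial-time method, and Theorem 2 determines how much additional sampling can help.

Our computational statements assume that the pre-trained sampler is exact at the chosen starting points, which may be far from typical noise. For nonlinear classes, Theorem 1 is a reduction to ordinary fine-tuning and does not make that step efficient.

## A All Proofs

### A.1 Proof of Proposition 1

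Satisfiability of constraints of the form "exactly two of these four variables are true" is NP-complete (Schaefer, 1978). Encode an instance with $d\ge5$ variables by a nonnegative integer matrix $A$ whose rows sum to four. The solutions are the $x\in\{\pm d^{-1/2}\}^d$ with $Ax=0$.

Let $\Pi$ be the orthogonal projection onto $\ker A$. Use its $d$ columns as offline designs, each with label zero. Then $\hat r=0$, $\Lambda=I+\Pi$ and

$$\hat g(x)^2=\tfrac12\big(1+\|(I-\Pi)x\|^2\big).$$

At a nonsolution, some row $A_i$ has $|A_ix|\ge2/\sqrt d$. Since $\|A_i\|\le4$, we get $\|(I-\Pi)x\|^2\ge1/(4d)$. Thus $\hat g(x)$ exceeds its value at a solution by at least $1/(14d)=\alpha d$.

If a solution exists, the nonsolutions therefore have total mass at most $(2/e)^d\le1/4$ under $\pi_{-\hat g}$. The sampler would return a verifiable solution with probability at least $1/2$. ∎

### A.2 Proof of Lemma 1

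Dividing rewards and $W$ by $\alpha$, and $M_k$ by $\alpha^2$, we may assume $\alpha=1$. Drop the index $k$ and put $u=r-f$. Since $z^2M=z(1-z)$,

$$G:=1+u+\Delta(r,\cdot)=1+zu+\tfrac12z^2u^2-\tfrac12z(1-z)=\tfrac12\big[(1+zu)^2+1-z(1-z)\big]\ge\tfrac38.$$

The Donsker–Varadhan inequality gives

$$\mathbb E_\pi\log G-\mathrm{KL}(\pi\|\pi_f)\le\log\mathbb E_{\pi_f}G\le\mathbb E_{\pi_f}u+\mathbb E_{\pi_f}\Delta(r,\cdot).$$

By (1), it remains to prove $\mathbb E_\pi[u-\log G]\le\min\{W,W^2\}$.

**Quadratic bound.** Put $v=zu$ and $Q=1+v+v^2/2\ge1/2$. Then $G=Q-z(1-z)/2\ge zQ$, so

$$u-\log G\le(1-z)u+(v-\log Q)+\log(1+M).$$

Since $1-z\le\sqrt M/2$, the first term is at most $(u^2+M)/4$. The second term vanishes at $v=0$ and has derivative $v^2/(2Q)$ in $v$. This derivative is nonnegative, and it is at most $v/4$ for $v\ge0$. Hence the second term is at most $v^2/8\le u^2/8$. The third is at most $M$. Therefore

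$$\mathbb E_\pi[u-\log G]\le\tfrac38\mathbb E_\pi u^2+\tfrac54\mathbb E_\pi M\le W^2.$$

**Linear bound.** We may now assume $W\ge1$. It suffices to show that $u-\log G\le u^2/(2W)+W/2$ pointwise. The right side is at least $\max\{|u|,1/2\}$. Write

$$G=1+z(u-\tfrac12)+\tfrac12z^2(1+u^2).$$

- If $u\ge1/2$, then $G\ge1$ and $u-\log G\le u$.
- If $u\le-1/2$, then $u-\log G\le u+\log(8/3)\le1/2$.
- If $|u|\le1/2$, then $1-G\le(\frac12-u)^2/2\le1/2$. Since $-\log(1-t)\le2t$ on $[0,1/2]$, we get $u-\log G\le u^2+1/4\le1/2$. ∎

### A.3 Proof of Theorem 1

**Part (b).** The case $|V|=1$ is trivial. We first check the hypotheses of Lemma 1 with $W=W_\pi$. As $f_k$ lies in the convex hull of $V$, we have $\mathbb E_\pi(r-f_k)^2\le W_\pi^2$. In the finite case,

$$\mathbb E_\pi M_k=\tfrac12\,\mathbb E_{h,h'\sim\mu_k}\mathbb E_\pi(h-h')^2\le W_\pi^2/2.$$

In the ellipsoid case, $\mathbb E_\pi M_k\le\|\mathbb E_\pi[\varphi\otimes\varphi]\|_{\rm op}=W_\pi^2/4$. In both cases $0\le M_k\le R^2$, so $|\Delta_k(h,x)|\le\Gamma$ for $h\in V$.

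Next we show that, on every run,

$$\sum_k\Delta_k(r,X_k)\le\frac H\eta+\frac{\eta K\Gamma^2}2=\Gamma\sqrt{2HK}.\tag{5}$$

In the finite case, $\Delta_k(h,X_k)$ has mean zero under $h\sim\mu_k$. By Hoeffding's lemma, the normalizer of each update is at most $e^{\eta^2\Gamma^2/2}$. Thus

$$1\ge\mu_{K+1}(r)\ge|V|^{-1}\exp\Big(\eta\sum_k\Delta_k(r,X_k)-K\eta^2\Gamma^2/2\Big),$$

which is (5).

In the ellipsoid case, write $r=\hat r+\langle a^*,\varphi\rangle$, $\omega^*=(a^*,a^*\otimes a^*)\in\Omega$ and $\omega_k=(a_k,S_k)$. Apply $(b-b')^2\le b^2-2b'(b-b')$ with $b=\langle a^*,\varphi(X_k)\rangle$ and $b'=\langle a_k,\varphi(X_k)\rangle$. This gives

$$\Delta_k(r,X_k)\le\langle\gamma_k,\omega^*-\omega_k\rangle.$$

Since $\|\varphi\|\le R/2$, we have $\|\gamma_k\|\le R/2+3R^2/(8\alpha)\le\Gamma$. Projection onto the closed convex set $\Omega$ is nonexpansive, so

$$2\eta\langle\gamma_k,\omega^*-\omega_k\rangle\le\|\omega_k-\omega^*\|^2-\|\omega_{k+1}-\omega^*\|^2+\eta^2\Gamma^2.$$

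Summing and using $\|\omega_1-\omega^*\|^2\le2$ proves (5).

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_k\mathbb E_{\pi_{f_k}}\Delta_k(r,\cdot)\le\Gamma\sqrt{2HK}+\Gamma\sqrt{2K\log(1/\delta)}\le K\varepsilon_K.$$

This event does not depend on $\pi$. Averaging Lemma 1 over $k$ and using concavity of $J_\alpha$ proves (b).

**Part (a).** Let $b$ be a uniform bound on the functions in $V$. Let $\mathcal Q$ be the set of probability densities with respect to $p_{\rm pre}$ that take values in $[e^{-2b/\alpha},e^{2b/\alpha}]$. This set is convex and weakly compact in $L^2(p_{\rm pre})$. Write $J^h_\alpha$ for the soft value under reward $h$. For $h\in V$ and $\varepsilon>0$, define

$$\mathcal Q_{h,\varepsilon}=\Big\{q\in\mathcal Q:J_\alpha^h(q)\ge\sup_\pi\big[J_\alpha^h(\pi)-\Phi(W_\pi)\big]-\varepsilon\Big\}.$$

These sets are weakly closed, because $J^h_\alpha$ is concave and norm-continuous on $\mathcal Q$.

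Take a finite subset $V_0\subseteq V$. Its widths are at most those of $V$. Apply (b) to $V_0$ with $\delta<1/|V_0|$ and large $K$. The algorithm does not depend on which element is the true reward, so a union bound shows that $\bigcap_{h\in V_0}\mathcal Q_{h,\varepsilon}$ is nonempty. By compactness, all the sets $\mathcal Q_{h,\varepsilon}$ have a common point. ∎

### A.4 Proofs of Corollaries 1 and 2

For independent $Z_j\in[0,1]$, we have $\mathbb Ee^{-Z_j}\le e^{-\mathbb EZ_j/2}$ and $\mathbb Ee^{Z_j}\le e^{2\mathbb EZ_j}$. Hence each of the following holds with probability at least $1-e^{-t}$:

$$\tfrac12\sum\mathbb EZ_j\le\sum Z_j+t,\qquad\sum Z_j\le2\sum\mathbb EZ_j+t.\tag{6}$$

**Finite classes.** Put $\iota=\log(|\mathcal F|/\delta)$. For $f\in\mathcal F$, write $h_j=(f-r)(x^{(j)})$. The function $f$ fits at least as well as $r$ only if $\sum\epsilon_jh_j\ge\frac12\sum h_j^2$. Given the designs, this has probability at most $\exp(-\sum h_j^2/8)$. A union bound gives $r\in V$ with probability at least $1-\delta$.

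Any $f,f'\in V$ satisfy $\sum_j(f-f')(x^{(j)})^2\le32\iota$. Apply the first inequality of (6) to all pairs in $\mathcal F$, with $t=2\iota$. With probability at least $1-\delta$, it gives $\mathbb E_{p_{\rm off}}(f-f')^2\le68\iota/n$ for all $f,f'\in V$. Thus $W_\pi^2\le68\bar C_\pi\iota/n$, and Theorem 1(b) applies. ∎

**Kernels.** We use two published inequalities. Each holds with probability at least $1-\delta$.

- For a fixed matrix $A\succeq0$ and $t=\log(1/\delta)$, we have $\epsilon^\top A\epsilon\le\operatorname{tr}A+2\sqrt{t\operatorname{tr}A^2}+2t\|A\|$ (Hsu et al., 2012).
- If $\|\phi\|\le1$ and $9\log(n/\delta)\le\lambda\le n\|\Sigma_{\rm off}\|$, then $n\Sigma_{\rm off}+\lambda I\preceq2\Lambda$ (Rudi et al., 2013, Lemma 3.6 of the extended version).

Write $\phi_j=\phi(x^{(j)})$, so that $\hat\theta-\theta^*=\Lambda^{-1}(\sum\epsilon_j\phi_j-\lambda\theta^*)$. The matrix $A_{ij}=\langle\phi_i,\Lambda^{-1}\phi_j\rangle$ satisfies $0\preceq A\preceq I$ and $\operatorname{tr}A=\hat d$. The first inequality therefore gives $\|\hat\theta-\theta^*\|_\Lambda\le\beta$, that is, $r\in V$.

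The second inequality gives $n\Sigma_{\rm off}\preceq2\Lambda$. This also holds trivially if $\lambda>n\|\Sigma_{\rm off}\|$. Hence $W_\pi^2\le8\beta^2\bar C_\pi/n$.

It remains to bound $\hat d$. Let $P$ project onto the orthogonal complement of the top $\bar d-1$ eigenvectors of $\Sigma_{\rm off}$. By Ky Fan's principle and $\lambda\ge1$, we have $\hat d\le\bar d+\sum_j\|P\phi_j\|^2$. The sum has mean at most $\bar d$. By (6), $\hat d\le3\bar d+\log(1/\delta)$ with probability at least $1-\delta$, and then $\beta^2=O(d_*)$. Theorem 1(b) gives the regret bound. The bound on $K$ follows from $R=2\beta/\sqrt\lambda$ and $\hat d\le n$. ∎

### A.5 Proof of Theorem 2: Upper Bound

Here and in A.6, $c_1$ is sufficiently large. The hypotheses imply $\alpha\le1$ and $n\ge c_1Cd\log n$.

**The method.** Let $\Lambda=\sum_j\phi_j\phi_j^\top$. If $\Lambda\not\succeq I$, output a draw from $p_{\rm pre}$, whose regret is at most $2$. Otherwise let $\hat\theta$ be the least-squares estimate. Given the designs, $\xi=\hat\theta-\theta^*$ has law $\mathcal N(0,\Lambda^{-1})$.

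Put $\beta^2=2d+12\log n$. Run Algorithm 1 on $V=\{\langle\theta,\phi\rangle:\|\theta-\hat\theta\|_\Lambda\le\beta\}$, with $R=2\beta$ and $K=n^3$. Then set

$$\ell=\tfrac18\log N,\qquad\tilde r=\langle\hat\theta,\phi\rangle-\frac{\|\phi\|^2_{\Lambda^{-1}}}{2\alpha},\qquad\tilde f_k=\min\{\tilde r,\ f_k+\alpha\ell\}.$$

Make up to $\lfloor N/2\rfloor$ trials. In each, draw $k$ uniformly, draw $x\sim\pi_{f_k}$, and accept with probability $\exp((\tilde f_k-f_k)(x)/\alpha-\ell)\le1$. Output the first accepted design, or a draw from $p_{\rm pre}$ if there is none.

The method uses at most $N$ queries. Given the data and the $f_k$, its output law is a mixture of $p_{\rm pre}$ and the $\pi_{\tilde f_k}$. By concavity, it suffices to bound the weighted regrets of these components.

**A good event.** Let $\mathcal E$ be the event that $\Lambda\succeq n\Sigma_{\rm off}/2$, that $\|\xi\|_\Lambda\le\beta$, and that the conclusion of Theorem 1(b) holds with $\delta=n^{-4}$.

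The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with total mean $nI$, fails to dominate $nI/2$ with probability at most $de^{-n/(8b)}$. After whitening by $\Sigma_{\rm off}$, it applies with $b=n/(40\log n)$. Together with the quadratic-form inequality of A.4, this gives $\mathbb P(\mathcal E^c)\le3n^{-4}$.

Write $W=W_{\pi^*}$. On $\mathcal E$,

$$\mathbb E_{\pi^*}\|\phi\|^2_{\Lambda^{-1}}\le\frac{2C}n\le\frac{\alpha^2}{16},\qquad W^2\le\frac{8\beta^2C}n\le\frac{\alpha^2}{16},\qquad\varepsilon_K\le\frac\alpha{16}.\tag{7}$$

The last bound uses $\Gamma\le4\beta^2/\alpha\le24\alpha n/c_1$. By (7) and Markov's inequality, each set

$$\mathcal G_k=\big\{x:|r-f_k|\le\alpha,\ |\langle\xi,\phi\rangle|\le\alpha,\ \|\phi\|_{\Lambda^{-1}}\le\alpha\big\}$$

has $\pi^*$-mass at least $3/4$. On $\mathcal G_k$ we have $\tilde f_k-r\ge-3\alpha/2$ and $\tilde f_k-f_k\ge-5\alpha/2$.

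**Some trial is accepted.** On $\mathcal E$, Theorem 1(b) and (7) give an index $k$ with $\mathrm{KL}(\pi_{f_k}\|\pi^*)\le1/8$. Pinsker's inequality then gives $\pi_{f_k}(\mathcal G_k)\ge1/2$. Each trial therefore succeeds with probability at least $e^{-5/2-\ell}/(2K)\ge N^{-7/8}/25$. All trials fail with probability at most $e^{-\sqrt n/75}=O(1/n)$.

**Regret of an accepted design.** Put $t=e^{(\tilde r-r)/\alpha}$, $t_k=e^{(\tilde f_k-r)/\alpha}$ and $m_k=\mathbb E_{\pi^*}t_k$. On $\mathcal E$, we have $m_k\ge\frac34e^{-3/2}\ge\frac16$. With $\psi(s)=s\log s-s+1\ge0$,

$$m_k\,\mathrm{KL}(\pi_{\tilde f_k}\|\pi^*)=\mathbb E_{\pi^*}\psi(t_k)-\psi(m_k)\le\mathbb E_{\pi^*}\psi(t_k).$$

Where $r-f_k\le\alpha\ell$, either $t_k=t$ or $1\le t_k\le t$, so $\psi(t_k)\le\psi(t)$. Elsewhere $t_k<1$, so $\psi(t_k)\le1$. By Chebyshev's inequality, for every $k$,

$$\mathrm{KL}(\pi_{\tilde f_k}\|\pi^*)\le6\,\mathbb E_{\pi^*}\psi(t)+\frac{6W^2}{\alpha^2\ell^2}.$$

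Given the designs, $\log t(x)$ has law $\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=\|\phi(x)\|_{\Lambda^{-1}}^2/\alpha^2$. The mean of $\psi(t(x))$ over the noise is therefore $\sigma^2/2$. Since $\psi\ge0$, we may enlarge $\mathcal E$ to $\{\Lambda\succeq n\Sigma_{\rm off}/2\}$ when taking this expectation. The contribution of $\mathcal E$ to the expected regret is at most

$$\frac{6C}{\alpha n}+\frac{48\beta^2C}{\alpha n\ell^2}+O(1/n)=O\Big(\frac C{\alpha n}\Big(1+\frac d{\log^2N}\Big)\Big).$$

**The bad event.** If $\Lambda\succeq I$, then (1) bounds the regret of $\pi_{\tilde f_k}$ by $2\|\tilde f_k-r\|_\infty\le2\|\xi\|+2\beta+1/\alpha$. Also $\mathbb E[\|\xi\|^2\mid\Lambda]\le d$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O((\beta+1/\alpha)/n^2)=O(1/(\alpha n))$. ∎

### A.6 Proof of Theorem 2: Lower Bound

Write designs and queries as pairs in $\mathbb R^d\times\mathbb R^d$.

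**The statistical term.** Let $p_{\rm pre}$ be uniform on $(\pm e_1,0)$. Let $p_{\rm off}$ give mass $1/C$ to $(e_1,0)$, mass $1/(2d)$ to each other $(e_i,0)$, and the remainder to $(0,e_1)$. Take $\theta^*=\pm\tau_0e_1$, with $\tau_0=\frac12\sqrt{C/n}\le\alpha$. Both instances belong to $\mathcal I(C)$, and queries behave identically in them.

The two data laws have KL divergence $1/2$, hence total variation at most $1/2$. So for one of the signs, $\hat p(e_1,0)$ lies on the wrong side of $1/2$ with probability at least $1/4$. Meanwhile

$$\big|\pi^*(e_1,0)-\tfrac12\big|=\tfrac12\tanh(\tau_0/\alpha)\ge\frac{\tau_0}{4\alpha}.$$

By Pinsker's inequality, the expected regret is at least $C/(128\alpha n)$.

Put $L=2\log N$. If $d<256L^2$, this already proves the lower bound. From now on assume $d\ge256L^2$.

**Instances with a hidden design.** Set

$$\tau=22\alpha L,\qquad q=\frac d{256n\tau^2},\qquad\rho=\frac{Cq}2,\qquad h=\rho e^{-22L}.$$

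The hypotheses give $\tau^2\le1/(10240\log n)$ and $1/n\le q\le\rho\le1$. Draw $s$ uniformly from $\{\pm1\}^d$, and independently draw $\zeta$ uniformly from the sphere $\mathbb S^{d-1}$. Let $\theta^*=\tau s$. Let $p_{\rm pre}$ be proportional to the sum of three measures:

- the law of $(0,Y)$ with $Y$ uniform on $\mathbb S^{d-1}$, with weight $1$;
- the $2d$ *decoys* $(\pm e_i,0)$, each with weight $h/(2d^2)$;
- the *hidden design* $x^\circ=(s/d,\sqrt{1-1/d}\,\zeta)$, with weight $h$.

Let $p_{\rm off}$ give mass $q/d$ to each $(e_i,0)$ and the remainder to $(0,e_1)$. Then $\Sigma_{\rm off}=(q/d)I\succeq(40\log n/n)I$.

We have $r(x^\circ)=\tau$ and $|r|\le\tau\le1$ on $\mathcal X_{\rm pre}$. After tilting by $r$, the three parts have masses $1$, at most $\rho/d$, and $\rho$. Thus $\pi^*(x^\circ)\ge\rho/3$, and

$$C^{\rm tr}_{\pi^*}=\frac dq\,\mathbb E_{\pi^*}\|\phi\|^2\le\frac dq\Big(\frac\rho d+\frac\rho d\Big)=C.$$

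Every such instance belongs to $\mathcal I(C)$.

**The data reveal little about $s$.** Let $n_i$ count the observations at $(e_i,0)$, and put $\bar s_i=\mathbb E[s_i\mid\text{data}]$. Given the designs, the $\bar s_i$ are independent. The mean of $|\bar s_i|$ is the total variation distance between the laws $\mathcal N(\pm\tau\sqrt{n_i},1)$, which is at most $\tau\sqrt{n_i}$.

By (6), $\sum n_i\le4nq$ except with probability $e^{-2nq}\le e^{-L}$. On this event $\tau\sum\sqrt{n_i}\le d/8$. Hoeffding's inequality, together with $e^{-d/32}\le e^{-L}$, now gives

$$\sum_i|\bar s_i|\le d/4\tag{8}$$

except with total probability $2e^{-L}$.

**Queries rarely expose $x^\circ$.** Consider a *null run* of the method, in which queries are answered with $x^\circ$ deleted from $p_{\rm pre}$. This sampler does not depend on $(s,\zeta)$. Given the data and the entire null run, the $s_i$ are therefore independent with means $\bar s_i$, and $\zeta$ is uniform.

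Fix a query $(a,b)$ of the null run, and put $w=\sqrt{2L/d}$. Under (8), Hoeffding's inequality gives $\langle a,s\rangle\le d\|a\|_\infty/2$ except with probability $e^{-d/32}\le e^{-L}$. The cap bound $\mathbb P(Y_1>w)\le e^{-dw^2/2}$ (Ball, 1997, Lemma 2.2) gives $\langle b,\zeta\rangle\le w\|b\|$ except with probability $e^{-L}$. When both hold, the tilted weight of $x^\circ$ is at most

$$h\,e^{\|a\|_\infty/2+w\|b\|}.$$

Some decoy has tilted weight $he^{\|a\|_\infty}/(2d^2)$. The first part of $p_{\rm pre}$ has tilted weight at least $\nu e^{2w\|b\|}$, where $\nu=\mathbb P(Y_1\ge2w)$.

To bound $\nu$, note that $Y_1$ has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, with $c_d\ge1/2$. Integrating over $[2w,3w]$ and using $9w^2\le1/2$ gives

$$\nu\ge\frac w2e^{-9dw^2}\ge e^{-19L}.$$

The normalizer of the tilt is at least the geometric mean of these two weights. Since $2d^2\le e^L$, the true sampler answers this query by $x^\circ$ with probability at most

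$$\sqrt{2d^2h/\nu}\le e^{-L}.$$

**Conclusion.** Conditioned on not returning $x^\circ$, the true sampler has the same law as the null sampler. We can thus couple the two runs so that they agree until the true sampler first returns $x^\circ$. A union bound shows that they differ with probability at most

$$(2+3N)e^{-L}\le\frac5N\le\frac\rho{12}.$$

The null run outputs $x^\circ$ with probability zero, because $\zeta$ is independent of it and has no atoms. Hence $\mathbb E\,\hat p(x^\circ)\le\rho/12$, where the expectation is over $(s,\zeta)$ and the data.

The KL divergence dominates the squared Hellinger distance, and $\pi^*(x^\circ)$ is the same for all these instances. By Jensen's inequality,

$$\mathbb E\,\mathrm{KL}(\hat p\|\pi^*)\ge\Big(\sqrt{\pi^*(x^\circ)}-\sqrt{\mathbb E\,\hat p(x^\circ)}\Big)^2\ge\frac\rho{12}.$$

Some instance therefore has expected regret at least $\alpha\rho/12$, which is a universal constant times $Cd/(\alpha n\log^2N)$. Together with the statistical term, this proves the lower bound. ∎
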